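# Minimax Covariance Estimation for Matrix- and Tensor-valued Data in All Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable covariance with bandable factors is a standard model for matrix-valued data. Zhang, Shen and Kong (2023) gave upper and lower bounds for estimating it, which agree only for restricted matrix sizes. We determine the minimax rate under the Frobenius norm, up to constants, for all sample sizes and dimensions and for tensors of any fixed order. The results cover Gaussian, sub-Weibull and heavy-tailed data. For Gaussian data the earlier lower bound is always attainable. For general sub-Gaussian data the rate has one further term, $1/n$, which corrects the earlier upper bound. Between sub-Gaussian and sub-exponential tails, the exponent of the rate varies continuously with the tail index. We also determine the spectral-norm rate for Gaussian and sub-Gaussian data. All estimators are explicit and computable in polynomial time.

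## 1 Introduction

Measurements on a spatial grid, or on many channels over time, are naturally recorded as a matrix $X\in\mathbb R^{p\times q}$. Their covariance is often modeled as $\Sigma^*=\Sigma_2^*\otimes\Sigma_1^*$, where the entries of each factor decay away from the diagonal. We ask how accurately $\Sigma^*$ can be estimated from $n$ independent copies of $X$.

For vectors, banding was studied by Bickel and Levina (2008), the minimax rates were found by Cai, Zhang and Zhou (2010), and heavy tails were treated by Ke et al. (2019). Kronecker factors without bandability have been estimated by likelihood (Franks et al., 2021) and by row and column Gram matrices, or partial traces (Zhou, 2014; Aston et al., 2017; Linton and Tang, 2019; McCormack and Hoff, 2023). Sun, Chen and Qiu (2026) obtain minimax rates for a larger bandable class of tensor covariances, in which separability is not imposed.

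The closest work is Zhang, Shen and Kong (2023), abbreviated ZSK. They approximate a doubly banded sample covariance by a Kronecker product. For sub-Gaussian data and bandwidths $k_1,k_2$, their main theorem bounds the normalized Frobenius risk by a squared bias plus

$$
\frac{k_1}{qn}+\frac{k_2}{pn}\quad\text{if }pk_1+qk_2\precsim n,\qquad
\frac{k_1k_2}{n}\wedge\Big(\frac{pk_1^2}{qn^2}+\frac{qk_2^2}{pn^2}\Big)\quad\text{otherwise}. \tag{1.1}
$$

Under fourth moments their variance term is $k_1k_2/n$. For decay exponents $\alpha_1,\alpha_2$, their lower bound is

$$
\varrho_{\alpha_1}(p,nq)+\varrho_{\alpha_2}(q,np),\qquad
\varrho_\alpha(p,N)=\frac pN\wedge N^{-\frac{2\alpha+1}{2\alpha+2}}. \tag{1.2}
$$

They match the bounds when $p\wedge q$ is bounded, and in a region contained in $p\vee q\precsim n$. They leave open the remaining dimensions, efficient estimation under the spectral norm, and tensor data.

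We address these three questions. The minimax rate is (1.2) for Gaussian data and (1.2) plus $1/n$ for sub-Gaussian data. More generally, suppose that one-dimensional projections have tails $\exp(-ct^\theta)$ with $1\le\theta\le2$. At bandwidth $k$, the $q$ columns of an observation are then worth $(k\wedge q)^{2-2/\theta}$ independent replicates in the worst case. We prove this through a variance bound for arbitrary subsets of a row and a matching construction from low-rank random blocks.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The Supplementary File contains all proofs.

**Notation:** We write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\langle A,B\rangle=\operatorname{tr}(A^{\rm T}B)$, and $\|\xi\|_{L_j}=(\mathbb E|\xi|^j)^{1/j}$. The constants in $\precsim,\succsim,\asymp$ depend only on the fixed parameters $d,\alpha_a,\varepsilon_0,C_0,C_1,K,\theta,\zeta$ introduced below. They never depend on $n$, the dimensions or the bandwidths.

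## 2 Methodology

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. copies of $X\in\mathbb R^{p_1\times\cdots\times p_d}$, with unknown mean and

$$\operatorname{cov}\{\operatorname{vec}(X)\}=\Sigma^*=\Sigma_d^*\otimes\cdots\otimes\Sigma_1^* .$$

Each factor has its eigenvalues in $[\varepsilon_0,1/\varepsilon_0]$, where $0<\varepsilon_0<1$. Put $D=\prod_ap_a$ and $q_a=D/p_a$. For matrices, $d=2$, $(p_1,q_1)=(p,q)$ and $(p_2,q_2)=(q,p)$.

For $i\le n'=\lfloor n/2\rfloor$, let $Z_{i,a}$ be the $p_a\times q_a$ mode-$a$ unfolding of $(X_{2i-1}-X_{2i})/\sqrt2$. Define the partial traces

$$
Y_{i,a}=\frac{Z_{i,a}Z_{i,a}^{\rm T}}{q_a},\qquad S_a=\mathbb EY_{i,a}=\Sigma_a^*\prod_{c\ne a}\frac{\operatorname{tr}\Sigma_c^*}{p_c}.
$$

Then $\Sigma^*=(\operatorname{tr}S_1/p_1)^{1-d}\,S_d\otimes\cdots\otimes S_1$. Given symmetric estimates $\tilde S_a$, obtain $\hat S_a$ by clipping the eigenvalues of $\tilde S_a$ to $[\varepsilon_0^d,\varepsilon_0^{-d}]$, and set

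$$
\hat\Sigma=(\operatorname{tr}\hat S_1/p_1)^{1-d}\,\hat S_d\otimes\cdots\otimes\hat S_1. \tag{2.1}
$$

This estimator is separable and positive definite. We use two choices of $\tilde S_a$.

### 2.1 Banded and Thresholded Covariance

Let $b_a=2+\lceil4/\alpha_a\rceil$, where $\alpha_a$ is the decay exponent of $\Sigma_a^*$. If $n'\ge 2b_a+1$, form $2b_a+1$ disjoint groups of $\lfloor n'/(2b_a+1)\rfloor$ matrices $Y_{i,a}$, and let $(y_{lm})$ be the entrywise median of the group means. Otherwise let $(y_{lm})$ be the mean $\bar Y_a$ of all the $Y_{i,a}$. Given a bandwidth $k_a$ and a level $\lambda_a$, put

$$
(\tilde S_a)_{lm}=\operatorname{sgn}(y_{lm})(|y_{lm}|-t_{lm})_+,\qquad
t_{lm}=\lambda_a\Big(\frac{|l-m|}{k_a}\Big)^{\alpha_a/2}\mathbf 1\{|l-m|>k_a\}.
$$

Denote the resulting estimator (2.1) by $\hat\Sigma^{\mathcal B}$. The median of means goes back to Nemirovsky and Yudin (1983). Thresholds that grow with the scale are borrowed from wavelet estimation (Delyon and Juditsky, 1996).

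### 2.2 Tapering Covariance

Following Cai et al. (2010), let $T_k$ multiply entry $(l,m)$ by

$$k^{-1}\{(2k-|l-m|)_+-(k-|l-m|)_+\}.$$

Denote by $\hat\Sigma^{\mathcal T}$ the estimator (2.1) with $\tilde S_a=T_{k_a}(\bar Y_a)$. The factors of either estimator take $O\{\sum_a(nDp_a+p_a^3)\}$ operations to compute.

## 3 Theoretical Results

### 3.1 Notation

We use the two classes of ZSK. Both consist of symmetric matrices with eigenvalues in $[\varepsilon_0,1/\varepsilon_0]$. For $\alpha>0$ they require

$$
\mathcal F(\varepsilon_0,\alpha):\ \max_l\sum_{m:|l-m|>k}|\sigma_{lm}|\le C_0k^{-\alpha}\ \ (k\ge1),\qquad
\mathcal M(\varepsilon_0,\alpha):\ |\sigma_{lm}|\le C_1|l-m|^{-\alpha-1}\ \ (l\ne m).
$$

We have $\mathcal M\subset\mathcal F$ when $2C_1\le\alpha C_0$. Our upper bounds are proved on $\mathcal F$ for every $C_0$, and our lower bounds on $\mathcal M$ for every $C_1$. Each result therefore holds for both classes.

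Let $x=\operatorname{vec}(X-\mathbb EX)$. We consider three scenarios, each with an effective sample size $N_a(k)$.

**Scenario (i): independent components.** Here $x=(\Sigma^*)^{1/2}z$, where the coordinates of $z$ are independent and have $L_j$ norms at most $K\sqrt j$ for all $j\ge2$. This includes Gaussian data. Put $N_a(k)=nq_a$.

**Scenario (ii): sub-Weibull tails.** For a fixed $\theta\in[1,2]$, $\|v^{\rm T}x\|_{L_j}\le Kj^{1/\theta}$ for all unit vectors $v$ and all $j\ge2$. The case $\theta=2$ is sub-Gaussian. Put

$$\gamma=2-2/\theta,\qquad N_a(k)=n(k\wedge q_a)^\gamma .$$

**Scenario (iii): entrywise moments.** For a fixed $\zeta>1$, every coordinate of $x$ has $L_{2\zeta}$ norm at most $K$. The case $\zeta=2$ is the fourth moment condition of ZSK. Put $N_a(k)=n^{1\wedge(2-2/\zeta)}$.

For a given scenario and class, define

$$
\mathcal R_{\rm F}=\inf_{\hat\Sigma}\sup\frac{\mathbb E\|\hat\Sigma-\Sigma^*\|_{\rm F}^2}{D},\qquad
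\mathcal R_2=\inf_{\hat\Sigma}\sup\mathbb E\|\hat\Sigma-\Sigma^*\|_2^2 .
$$

The suprema run over all laws in the scenario whose factors $\Sigma_a^*$ belong to the class with exponents $\alpha_a$. In all lower bounds, $K$ is assumed to exceed a constant depending only on the other fixed parameters.

### 3.2 Main Results

#### 3.2.1 Convergence Rate of the Proposed Estimator

**Theorem 1.** *Assume one of Scenarios (i)–(iii), with $\Sigma_a^*\in\mathcal F(\varepsilon_0,\alpha_a)$ for every $a$. For any integers $1\le k_a\le p_a$, and with $\lambda_a=N_a(k_a)^{-1/2}$,*

$$
\frac{\mathbb E\|\hat\Sigma^{\mathcal B}-\Sigma^*\|_{\rm F}^2}{D}\precsim\sum_{a=1}^d\Big\{\frac{k_a}{N_a(k_a)}+\mathbf 1\{k_a<p_a\}\,k_a^{-2\alpha_a-1}\Big\}.
$$

For Gaussian matrices, the variance term is the first expression in (1.1), with no restriction on $p$ and $q$. Under fourth moments it is $(k_1+k_2)/n$ in place of $k_1k_2/n$. On $\mathcal F$, the bias term $k^{-2\alpha}$ of ZSK improves to $k^{-2\alpha-1}$.

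#### 3.2.2 Overall Lower Bound

Let $k_a^*$ be the largest integer $k\in[1,p_a]$ with $k^{2\alpha_a+2}\le N_a(k)$.

**Theorem 2.** *In each of Scenarios (i)–(iii),*

$$\mathcal R_{\rm F}\succsim\sum_{a=1}^d \frac{k_a^*}{N_a(k_a^*)}.$$

*In Scenario (i), Gaussian laws suffice.*

The Gaussian matrix case is the lower bound (1.2) of ZSK. Together, Theorems 1 and 2 give the following rates.

**Corollary 1.** *For all $n\ge2$ and all $p_1,\dots,p_d$, on either class, $\mathcal R_{\rm F}\asymp\sum_aR_a$, where*

$$
R_a=\begin{cases}
\varrho_{\alpha_a}(p_a,nq_a),&\text{Scenario (i)},\\[2pt]
\varrho_{\alpha_a}(p_a,nq_a^\gamma)+\Big(\dfrac{p_a^{1-\gamma}}{n}\wedge n^{-\frac{2\alpha_a+1}{2\alpha_a+2/\theta}}\Big),&\text{Scenario (ii)},\\[6pt]
\varrho_{\alpha_a}\big(p_a,n^{1\wedge(2-2/\zeta)}\big),&\text{Scenario (iii)}.
\end{cases}
$$

*The rate is attained by $\hat\Sigma^{\mathcal B}$ with $k_a=k_a^*$. In particular, for sub-Gaussian matrices,*

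$$
\mathcal R_{\rm F}\asymp\frac1n+\varrho_{\alpha_1}(p,nq)+\varrho_{\alpha_2}(q,np). \tag{3.1}
$$

The term $1/n$ in (3.1) conflicts with (1.1). The next proposition isolates the reason, using exactly the tail condition of ZSK.

**Proposition 1.** *Let $X=\xi G$, where $G$ has independent standard normal entries and is independent of $\xi>0$. Let $\xi^2$ equal $3/2$ with probability $1/2+\delta$ and $1/2$ otherwise. Then $\Sigma^*=(1+\delta)I$, and $\Pr(|v^{\rm T}x|>t)\le e^{-t^2/3}$ for all unit $v$ and $t>0$. For a small constant $c>0$, every estimator satisfies*

$$\max_{\delta\in\{0,c/\sqrt n\}}\mathbb E\|\hat\Sigma-\Sigma^*\|_{\rm F}^2/D\succsim1/n .$$

**Remark 1.** Take $p=q=\lfloor\sqrt n\rfloor$, $\alpha_1=\alpha_2=1$ and the class $\mathcal M$. Then (1.1) would give risk $O(n^{-9/8})$, so it cannot hold uniformly over sub-Gaussian laws. Its proof uses a Hanson–Wright inequality for arbitrary sub-Gaussian vectors, quoted from Zajkowski (2020, Corollary 2.8). That inequality would make $\|x\|^2$ fluctuate on the scale $\sqrt D$, whereas in Proposition 1 it fluctuates on the scale $D$. The difficulty does not arise for Gaussian data, and it does not affect (1.2).

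### 3.3 Additional Theoretical Results

**Dependence on the tails.** Suppose $p,q\ge n$ and $\alpha_1=\alpha_2=\alpha$. The rate in Scenario (ii) is then

$$n^{-(2\alpha+1)/(2\alpha+2/\theta)} .$$

Its exponent changes with $\theta$, although all moments are finite. For vectors ($q=1$), Corollary 1 shows that the rate does not depend on $\theta$.

**Size of the improvement.** Take $p=n^3$, $q=n$ and $\alpha_1=\alpha_2=1$.

| Data | ZSK bound on $\mathcal F$ | ZSK bound on $\mathcal M$ | Minimax rate on both |
|---|---|---|---|
| Gaussian | $n^{-1/2}$ | $n^{-3/5}$ | $n^{-3/2}$ |
| Sub-Gaussian | $n^{-1/2}$ | $n^{-3/5}$ | $n^{-1}$ |
| Fourth moments | $n^{-1/2}$ | $n^{-3/5}$ | $n^{-3/4}$ |

**Spectral norm.** ZSK obtain the variance term $\{k_1k_2+\log(p\vee q)\}/n$, for an estimator whose efficient computation they leave open. The optimal rates are as follows.

**Theorem 3.** *Put $n_a=nq_a$ in Scenario (i), and $n_a=n$ in Scenario (ii) with $\theta=2$. For all $n\ge2$ and all dimensions, on either class,*

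$$
\mathcal R_2\asymp1\wedge\sum_{a=1}^d\Big\{\Big(\frac{p_a}{nq_a}\wedge(nq_a)^{-\frac{2\alpha_a}{2\alpha_a+1}}\Big)+\frac{\log(2p_a)}{n_a}\Big\}.
$$

*In both cases the rate is attained by $\hat\Sigma^{\mathcal T}$ with $k_a=p_a\wedge\lfloor(nq_a)^{1/(2\alpha_a+1)}\rfloor$.*

## 4 Discussion

Separability constrains only second moments, and it does not make the columns of an observation act as independent replicates. Corollary 1 measures how much replication survives under each tail condition.

Three questions remain. First, our tuning parameters use $\alpha_a$, $\varepsilon_0$ and the scenario, and we do not analyze a data-driven choice. Second, Theorem 3 does not cover tails heavier than sub-Gaussian. Third, we have not determined whether the Kronecker approximation estimator of ZSK attains the rates of Corollary 1.

# Supplementary File

## S.1 Notation and Standard Tools

When one mode $a$ is fixed, we drop its subscript. Thus $Z$ is $p\times q$, $Y=ZZ^{\rm T}/q$ and $S=(s_{lm})=\mathbb EY$. The matrix $Z$ is centered and satisfies the same scenario as $X$, with $\sqrt2K$ in place of $K$. Since $S$ is a bounded multiple of $\Sigma_a^*$,

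$$
\max_l\sum_{m:|l-m|>k}|s_{lm}|\precsim k^{-\alpha}\mathbf 1\{k<p\}. \tag{S.1}
$$

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $z$ has independent, centered, uniformly sub-Gaussian coordinates, then

$$\Pr(|z^{\rm T}Az-\mathbb Ez^{\rm T}Az|>t)\le2\exp\{-c\min(t^2/\|A\|_{\rm F}^2,\ t/\|A\|_2)\}.$$

**Assouad's lemma** (see Tsybakov, 2009, Chapter 2). Let laws of the sample be indexed by $\omega\in\{0,1\}^{\mathcal E}$. Suppose that squared parameter distances are at least $\epsilon^2$ times Hamming distances, and that neighbors have Kullback–Leibler divergence at most $1/2$. Then the minimax squared risk is $\succsim|\mathcal E|\epsilon^2$.

**Le Cam's lemma** (same reference). Let $\bar P$ be a mixture of laws whose parameters are at distance at least $\epsilon$ from that of $P_0$. If $\chi^2(\bar P,P_0)\le2$ or $\mathrm{TV}(\bar P,P_0)\le1/2$, then the minimax squared risk is $\succsim\epsilon^2$.

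Finally, if $\Gamma$ and $\Gamma'$ have eigenvalues in $[1/2,2]$, then

$$
\mathrm{KL}\{N(0,\Gamma),N(0,\Gamma')\}\le\tfrac12\operatorname{tr}\{(\Gamma'^{-1}-\Gamma^{-1})(\Gamma-\Gamma')\}\le2\|\Gamma-\Gamma'\|_{\rm F}^2. \tag{S.2}
$$

## S.2 Proof of Proposition 1

We have $\mathbb E\xi^2=1+\delta$. Given $\xi$, the variable $v^{\rm T}x$ is centered normal with variance at most $3/2$, which gives the tail bound.

The sample is obtained from $\xi_1,\dots,\xi_n$ by a randomization that does not depend on $\delta$. Its $\chi^2$ divergence between $\delta=c/\sqrt n$ and $\delta=0$ is therefore at most $(1+4c^2/n)^n-1\le e^{4c^2}-1$. The two covariances are at normalized Frobenius distance $c/\sqrt n$. Le Cam's lemma completes the proof. ∎

## S.3 Lemmas and Their Proofs

**Lemma 1.** *Let $\|A\|_*$ denote either $\|A\|_2$ throughout, or $\|A\|_{\rm F}/\sqrt s$ for $s\times s$ matrices throughout. The estimator (2.1) satisfies*

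$$\|\hat\Sigma-\Sigma^*\|_*\precsim1\wedge\sum_a\|\tilde S_a-S_a\|_* .$$

*Proof.* Clipping is the Frobenius projection onto a convex set that contains $S_a$. In the spectral norm, Weyl's inequality gives $\|\hat S_a-\tilde S_a\|_2\le\|S_a-\tilde S_a\|_2$. In both cases, $\|\hat S_a-S_a\|_*\le2\|\tilde S_a-S_a\|_*$.

The numbers $\operatorname{tr}\hat S_1/p_1$ and $\operatorname{tr}S_1/p_1$ lie in $[\varepsilon_0^d,\varepsilon_0^{-d}]$ and differ by at most $\|\hat S_1-S_1\|_*$. The norm is multiplicative under Kronecker products, and every factor has norm at most $\varepsilon_0^{-d}$. Hence the error is bounded by a constant. Replacing the scalar and the factors in (2.1) one at a time gives the other bound. ∎

**Lemma 2.** *In Scenario (ii), for every $l$ and every $J\subset\{1,\dots,p\}$ with $|J|\le k$,*

$$\sum_{m\in J}\mathbb EY_{lm}^2\precsim \frac{k}{(k\wedge q)^{\gamma}}.$$

*Proof.* Let $h=k\wedge q$. Split $J$ into at most $2k/h$ sets $J'$, and split the columns into at most $2q/h$ sets $T$, all of size at most $h$.

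Each $u^{\rm T}Z_{J',T}v$ with unit $u,v$ is a unit linear functional of $\operatorname{vec}(Z)$. Take $1/4$-nets of the two unit spheres, each of size at most $9^h$. The norm $\|Z_{J',T}\|_2$ is at most twice the maximum over these nets. Taking moments of order $4h$ gives

$$
\big\|\,\|Z_{J',T}\|_2\big\|_{L_4}\le2\,(9^{2h})^{1/(4h)}\sqrt2K(4h)^{1/\theta}\precsim h^{1/\theta}.
$$

Also $\big\|\,\|Z_{l,T}\|\,\big\|_{L_4}\precsim\sqrt h$. Since $(Y_{lm})_{m\in J'}=q^{-1}\sum_TZ_{J',T}Z_{l,T}^{\rm T}$, the Minkowski and Cauchy–Schwarz inequalities yield

$$
\Big(\sum_{m\in J'}\mathbb EY_{lm}^2\Big)^{1/2}\precsim\frac1q\cdot\frac qh\cdot h^{1/\theta+1/2}=h^{1/\theta-1/2}.
$$

Squaring and summing over $J'$ gives $(k/h)h^{2/\theta-1}=kh^{-\gamma}$. ∎

**Lemma 3.** *Let $y_{lm}$ and $b$ be as in Section 2.1. Put $e_{lm}=y_{lm}-s_{lm}$ and $w_{lm}=\|e_{lm}\|_{L_b}^2$. In Scenarios (ii) and (iii), assume $n'\ge2b+1$. Then, for every $l$ and every $J$ with $|J|\le k$,*

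$$\sum_{m\in J}w_{lm}\precsim k/N(k).$$

*Proof.* First let $n'\ge2b+1$, so that each group has size of order $n$. Let $\nu_{lm}$ be the $L_1$ error of one group mean. If $|e_{lm}|>t$, at least $b+1$ group means err by more than $t$. By independence and Markov's inequality,

$$\Pr(|e_{lm}|>t)\le2^{2b+1}(\nu_{lm}/t)^{b+1}.$$

Integration gives $w_{lm}\precsim\nu_{lm}^2$.

In Scenario (i), an entry of a group mean is a quadratic form in independent sub-Gaussian variables, whose matrix has Frobenius norm $\precsim(nq)^{-1/2}$. The Hanson–Wright inequality bounds its $L_b$ error by a multiple of $(nq)^{-1/2}$. The same argument applies to $\bar Y$, which covers $n'<2b+1$.

In Scenario (ii), $\nu_{lm}^2\precsim\mathbb EY_{lm}^2/n$, and Lemma 2 applies.

In Scenario (iii), let $\zeta'=\zeta\wedge2$. Then $\|Y_{lm}\|_{L_{\zeta'}}\le2K^2$. For independent centered variables, $\mathbb E|\sum_i\xi_i|^{\zeta'}\le2\sum_i\mathbb E|\xi_i|^{\zeta'}$ (von Bahr and Esseen, 1965). Thus $\nu_{lm}^2\precsim n^{2/\zeta'-2}=1/N(k)$. ∎

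The next lemma produces a sub-Weibull block with $q$ uncorrelated columns from only $r$ Gaussian vectors.

**Lemma 4.** *Fix $\alpha,\eta>0$ and $\theta\in[1,2]$. Let $s\le k$, $h=k\wedge q$ and $r=\lceil h^\gamma\rceil$. Let $G\in\mathbb R^{s\times r}$ have independent $N(0,\Gamma)$ columns, where $\Gamma$ has eigenvalues in $[1/2,2]$. There is a randomized map, not depending on $\Gamma$, that takes $G$ to a symmetrically distributed $W\in\mathbb R^{s\times q}$ with the following properties.*

*(a) $\operatorname{cov}\{\operatorname{vec}(W)\}=I_q\otimes\{\Gamma-\Delta(\Gamma)\}$, where, for all such $\Gamma,\Gamma'$,*

$$\|\Delta(\Gamma)\|_{\rm F}\le\eta k^{-\alpha-1},\qquad\|\Delta(\Gamma)-\Delta(\Gamma')\|_{\rm F}\le3\eta\|\Gamma-\Gamma'\|_{\rm F}.$$

*(b) $\|\langle A,W\rangle\|_{L_j}\le C(\alpha,\eta)\,j^{1/\theta}\|A\|_{\rm F}$ for all $A$ and all $j\ge2$.*

*Proof.* Note that $r\le h$. Let $H$ be an independent $r\times q$ standard Gaussian matrix. For a large constant $M=M(\alpha,\eta)$, put

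$$
U=G\,\mathbf 1\{\|G\|_2\le M\sqrt k\},\qquad V=H\,\mathbf 1\{\|H\|_2\le M\sqrt q\},\qquad W=\frac{UV}{\beta\sqrt r},
$$

where $\beta^2=\mathbb EV_{11}^2$. A standard Gaussian matrix with both dimensions at most $u$ has norm above $2\sqrt u+t$ with probability at most $e^{-t^2/2}$. In particular, $\beta^2\ge1/2$ for large $M$.

(a) The law of $V$ is invariant under signed permutations of its rows and of its columns. Hence $W$ is symmetric, and the entries of $V$ are uncorrelated with variance $\beta^2$. This gives the covariance formula with

$$\Delta(\Gamma)=\mathbb E_\Gamma F,\qquad F=r^{-1}GG^{\rm T}\mathbf 1\{\|G\|_2>M\sqrt k\}.$$

The $L_4$ norm of $\|G\|_{\rm F}^2/r$ is $O(k)$. By Cauchy–Schwarz,

$$
\mathbb E_\Gamma\|F\|_{\rm F}^2\le Ck^2\exp\{-(M/\sqrt2-2)^2k/4\}\le\eta^2k^{-2\alpha-2}
$$

for all $k\ge1$, once $M$ is large. This proves the first bound.

Let $f,f'$ be the densities of $G$ under $\Gamma,\Gamma'$. By (S.2), $\int(\sqrt f-\sqrt{f'})^2\le\mathrm{KL}(f,f')\le2r\|\Gamma-\Gamma'\|_{\rm F}^2$. Therefore

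$$
\begin{aligned}
\|\Delta(\Gamma)-\Delta(\Gamma')\|_{\rm F}
&\le\Big\{\int\|F\|_{\rm F}^2(\sqrt f+\sqrt{f'})^2\Big\}^{1/2}\Big\{\int(\sqrt f-\sqrt{f'})^2\Big\}^{1/2}\\
&\le2\eta k^{-\alpha-1}\sqrt{2r}\,\|\Gamma-\Gamma'\|_{\rm F}.
\end{aligned}
$$

The second bound follows because $r\le k$.

(b) Let $\|A\|_{\rm F}=1$. The variable $|\langle A,UV\rangle|$ is at most each of

$$|\langle A,UH\rangle|,\qquad|\langle A,GV\rangle|,\qquad|\langle A,GH\rangle|.$$

Conditionally on $U$, $V$ and $H$ respectively, the three inner products are centered normal. Their standard deviations are at most $M\sqrt k$, $M\sqrt{2q}$ and $\sqrt2\|AH^{\rm T}\|_{\rm F}$. The function $\|AH^{\rm T}\|_{\rm F}$ is 1-Lipschitz in $H$ and has mean at most $\sqrt r$, so its $L_j$ norm is $O(\sqrt r+\sqrt j)$. Consequently,

$$
\|\langle A,W\rangle\|_{L_j}^2\le CM^2j\,\frac{h\wedge(r+j)}{r}\le CM^2j\Big(1+\frac{j\wedge h}{h^\gamma}\Big)\le2CM^2j^{2-\gamma}.
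$$

Since $2-\gamma=2/\theta$, this proves (b). ∎

**Lemma 5.** *Assume Scenario (ii) with $\theta=2$. Let $\bar Y^G$ be defined like $\bar Y$, from $n'$ standard Gaussian $p\times q$ matrices. For every seminorm $\|\cdot\|_\circ\le\|\cdot\|_2$,*

$$
\mathbb E\|\bar Y-S\|_\circ^2\precsim\mathbb E\|\bar Y^G-I\|_\circ^2+\frac{\log(2p)}n .
$$

*Proof.* We use three known results, with $g$ a standard Gaussian vector.

1. A centered vector $z$ whose unit projections have tails at most $2e^{-t^2/2}$ satisfies $\mathbb Ef(z)\le\mathbb Ef(Cg)$ for all convex $f$, with $C$ universal (van Handel, 2025, Theorem 1.1).
2. Suppose that $z$ is finitely supported and dominated in this convex order by $(1-\epsilon)g$, for some $\epsilon\in(0,1)$. Then there is a coupling with $\mathbb E(g\mid z)=z$ in which each conditional law of $g$ has a log-concave density with respect to the standard Gaussian measure (Hua, Song and Tudose, 2026, Proposition 3.3).
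3. Any such conditional law has covariance at most $I$ (Brascamp and Lieb, 1976).

First suppose that $Z$ takes finitely many values. Apply these results to $\operatorname{vec}(Z)/\kappa$, where $\kappa$ is a sufficiently large multiple of $K$. We obtain a standard Gaussian matrix $G$ with $Z=\kappa\,\mathbb E(G\mid Z)$ and $\operatorname{cov}\{\operatorname{vec}(G)\mid Z\}\preceq I$. Let $B$ be the average of the conditional covariances of the $q$ columns of $G$. Then $0\preceq B\preceq I_p$, and

$$
\kappa^{-2}(Y-S)=\mathbb E(GG^{\rm T}/q-I\mid Z)-(B-\mathbb EB).
$$

Average this identity over $n'$ independent copies of $(Z,G)$. Jensen's inequality bounds the second moment of the seminorm of the first average by $\mathbb E\|\bar Y^G-I\|_\circ^2$. For the second average, the matrix Hoeffding inequality (Tropp, 2012) gives

$$\Pr(\|\bar B-\mathbb EB\|_2>t)\le2pe^{-n't^2/8}.$$

Its second moment is therefore $O\{\log(2p)/n\}$.

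For general $Z$, take conditional expectations of $Z$ along increasing finite $\sigma$-fields that generate $\sigma(Z)$. They satisfy the same moment bounds and converge to $Z$ in $L_4$, so the inequality passes to the limit. ∎

## S.4 Proof of Theorems

### S.4.1 Proof of Theorem 1

Fix a mode. If $n'<2b+1$ in Scenario (ii) or (iii), then $k/N(k)\ge1/n\succsim1$, and Lemma 1 already proves the theorem. Otherwise Lemma 3 applies. By Lemma 1, it suffices to bound the expected squared error of each row $l$ of $\tilde S$ by a multiple of $k\lambda^2+k^{-2\alpha-1}\mathbf 1\{k<p\}$.

If $|e_{lm}|\le t_{lm}$, the thresholded value lies between $0$ and $s_{lm}$ and within $2t_{lm}$ of $s_{lm}$. Soft thresholding is 1-Lipschitz, so in general

$$
|\tilde S_{lm}-s_{lm}|\le\min(|s_{lm}|,2t_{lm})+(|e_{lm}|-t_{lm})_+ . \tag{S.3}
$$

*Bias.* The first term vanishes when $k=p$. When $k<p$, apply (S.1) on the ranges $2^jk<|l-m|\le2^{j+1}k$:

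$$
\sum_m\min(|s_{lm}|,2t_{lm})^2\le2\sum_m|s_{lm}|t_{lm}\precsim\lambda\sum_{j\ge0}(2^jk)^{-\alpha}2^{j\alpha/2}\precsim\lambda k^{-\alpha}\le k\lambda^2+k^{-2\alpha-1}.
$$

*Noise.* Let $J$ contain the $k$ indices $m$ with the largest $w_{lm}$, together with all $m$ satisfying $|l-m|\le k$. Then $|J|\le4k$, and Lemma 3 gives $\sum_{m\in J}\mathbb Ee_{lm}^2\precsim k\lambda^2$.

For $m\notin J$, $w_{lm}$ is at most the average of the $k$ largest values, so $w_{lm}\precsim\lambda^2$. Since $\alpha(b-2)/2\ge2$,

$$
\sum_{m\notin J}\mathbb E(|e_{lm}|-t_{lm})_+^2\le\sum_{m\notin J}\frac{w_{lm}^{b/2}}{t_{lm}^{b-2}}\precsim\lambda^2\sum_{m:|l-m|>k}\frac{k^2}{|l-m|^2}\le2k\lambda^2 .
$$

Substituting these bounds in (S.3) completes the proof. ∎

### S.4.2 Proof of Theorem 2

Since $d$ is fixed, it suffices to prove the bound for each mode separately. Set all other factors equal to the identity. The unfolded observation is then a $p\times q$ matrix with covariance $I_q\otimes\Gamma$. The normalized squared distance between two such covariances is $\|\Gamma-\Gamma'\|_{\rm F}^2/p$.

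Write $k=k^*$ and $N=N(k)$, so that $N^{-1/2}\le k^{-\alpha-1}$. Partition $\{1,\dots,p\}$ into consecutive blocks of length $k$, the last possibly shorter. Let $\mathcal E$ be the set of pairs $l\le m$ in a common block. Then $|\mathcal E|\ge pk/4$.

For $\omega\in\{0,1\}^{\mathcal E}$, let $A_\omega$ be the symmetric block-diagonal matrix with entries $\omega_{lm}$. Put

$$\Gamma_\omega=I+cN^{-1/2}A_\omega,$$

where $c\le1/6$ is a small constant. Its off-diagonal entries are at most $ck^{-\alpha-1}$ and vanish for $|l-m|\ge k$. Also $\|\Gamma_\omega-I\|_2\le c$. Thus $\Gamma_\omega\in\mathcal M(\varepsilon_0,\alpha)$.

**Scenario (i).** Let the columns be independent $N(0,\Gamma_\omega)$ vectors. By (S.2), neighboring samples have divergence at most $4c^2nq/N=4c^2$. Assouad's lemma gives risk $\succsim|\mathcal E|/(Np)\succsim k/N$.

**Scenario (ii).** Apply Lemma 4 with $\eta=c$, independently to each diagonal block of $\Gamma_\omega$. Stack the resulting matrices to form $X$. Its covariance is $I_q\otimes\Sigma_\omega$, where $\Sigma_\omega$ is obtained by subtracting $\Delta(\cdot)$ from each block of $\Gamma_\omega$. We check four facts.

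*Membership.* By Lemma 4(a), the off-diagonal entries of $\Sigma_\omega$ are at most $2ck^{-\alpha-1}$ in absolute value, and $\|\Sigma_\omega-I\|_2\le2c$. The matrix is still block diagonal. Hence $\Sigma_\omega\in\mathcal M(\varepsilon_0,\alpha)$ for small $c$.

*Tails.* A unit linear functional of $X$ has the form $\sum_Ba_B\xi_B$, with $\sum_Ba_B^2=1$. The $\xi_B$ are unit linear functionals of the blocks, so they are independent and symmetric. Let $g_B$ be independent standard normal variables. For even $2\le j'\le j$, Lemma 4(b) gives

$$\|\xi_B\|_{L_{j'}}\le Cj^{1/\theta-1/2}\|g_B\|_{L_{j'}}.$$

In the expansion of the $j$th moment, only even powers survive. Comparing term by term,

$$
\Big\|\sum_Ba_B\xi_B\Big\|_{L_j}\le Cj^{1/\theta-1/2}\Big\|\sum_Ba_Bg_B\Big\|_{L_j}\le Cj^{1/\theta}.
$$

Monotonicity in $j$ covers the other orders. The constant does not depend on $K$, so Scenario (ii) holds when $K$ is large enough.

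*Separation.* By Lemma 4(a), $\|\Sigma_\omega-\Sigma_{\omega'}\|_{\rm F}\ge\frac12\|\Gamma_\omega-\Gamma_{\omega'}\|_{\rm F}$.

*Information.* The sample is a randomized function of $nr$ independent $N(0,\Gamma_\omega)$ vectors, and the randomization does not depend on $\omega$. Moreover, $nr\le2N$. By (S.2) and data processing, neighboring samples have divergence at most $8c^2\le1/2$.

Assouad's lemma again gives risk $\succsim k/N$.

**Scenario (iii).** If $\zeta\ge2$, use the preceding construction with $\theta=1$, for which $N=n$.

Now let $1<\zeta<2$, so that $N=n^{2-2/\zeta}$. Let $G$ be a standard Gaussian $p\times q$ matrix. Let $R$ have one independent random sign for each pair consisting of a row block and a column, repeated down that block. Let $\xi$ be Bernoulli with mean $1/(2n)$, with $G,R,\xi$ independent. Compare

$$X=G\qquad\text{and}\qquad X=G+c\,n^{1/(2\zeta)}\xi R .$$

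Under both laws, the entries have $L_{2\zeta}$ norms at most $3^{1/4}+c$. The second row covariance is $I+\frac12c^2N^{-1/2}A_{\mathbf 1}$, where $\mathbf 1$ is the all-ones element of $\{0,1\}^{\mathcal E}$. It lies in $\mathcal M(\varepsilon_0,\alpha)$, and its normalized squared distance from $I$ is $\succsim k/N$. The two samples can be coupled to agree with probability at least $1/2$. Le Cam's lemma completes the proof. ∎

### S.4.3 Proof of Corollary 1

Both $N(k)$ and $k/N(k)$ are nondecreasing. If $k^*<p$, maximality of $k^*$ gives

$$(k^*+1)^{-2\alpha-1}<\frac{k^*+1}{N(k^*+1)}\le\frac{2k^*}{N(k^*)}.$$

Thus Theorems 1 and 2 match at $k=k^*$. The same facts show that

$$
\frac{k^*}{N(k^*)}\asymp\max_{1\le k\le p}\min\Big\{\frac{k}{N(k)},\,k^{-2\alpha-1}\Big\},
$$

where $k$ ranges over the reals. For a constant $N\ge1$ and $u\in[0,1]$,

$$\max_{1\le k\le p}\min\{k^u/N,\ k^{-2\alpha-1}\}=\frac{p^u}{N}\wedge N^{-\frac{2\alpha+1}{2\alpha+1+u}} .$$

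This gives the rates in Scenarios (i) and (iii). In Scenario (ii), apply it to both terms of $k/N(k)=\max\{k/(nq^\gamma),\,k^{1-\gamma}/n\}$. ∎

### S.4.4 Proof of Theorem 3

Fix a mode and take $k$ as in the theorem. Then

$$\frac{k}{nq}\asymp\frac p{nq}\wedge(nq)^{-\frac{2\alpha}{2\alpha+1}}.$$

**Upper bound.** Let $\|A\|_\circ$ be the largest spectral norm of a principal submatrix of $A$ on at most $2k$ consecutive indices.

For $j\in\{k,2k\}$, sum the zero-padded principal submatrices of $A$ over all integer intervals of length $j$, intersected with $\{1,\dots,p\}$. The sum has entries $(j-|l-m|)_+A_{lm}$, and it splits into $j$ block-diagonal matrices. As in Cai et al. (2010), this gives $\|T_k(A)\|_2\le3\|A\|_\circ$. Together with (S.1),

$$
\|T_k(\bar Y)-S\|_2^2\precsim\|\bar Y-S\|_\circ^2+k^{-2\alpha}\mathbf 1\{k<p\}\precsim\|\bar Y-S\|_\circ^2+\frac{k}{nq}.
$$

In Scenario (i), for unit $v$, the variable $v^{\rm T}\bar Yv$ is a quadratic form whose matrix $A$ satisfies $\|A\|_{\rm F}^2\vee\|A\|_2\precsim1/(nq)$. There are at most $p$ maximal intervals, and the unit sphere of each has a $1/4$-net of size at most $9^{2k}$. The Hanson–Wright inequality yields

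$$\Pr(\|\bar Y-S\|_\circ>t)\le2p\,9^{2k}\exp\{-cnq\min(t^2,t)\}.$$

Hence $\mathbb E\|\bar Y-S\|_\circ^2\precsim u+u^2$, where $u=\{k+\log(2p)\}/(nq)$. In the sub-Gaussian case, Lemma 5 gives the same bound plus $\log(2p)/n$. If $u>1$, the claimed rate is of constant order. Lemma 1 therefore proves the upper bound in both cases.

**Lower bound.** Set the other factors equal to the identity, and let $P_0$ be the standard Gaussian law of the sample. Let $\bar P$ be the mixture, over a random unit vector $v$, of the laws with independent $N(0,I+\epsilon vv^{\rm T})$ columns. Each alternative is at spectral distance $\epsilon$ from the identity. If $\epsilon\le1/2$ and $v'$ is an independent copy of $v$, Gaussian integration gives

$$
1+\chi^2(\bar P,P_0)=\mathbb E\{1-\epsilon^2(v^{\rm T}v')^2\}^{-nq/2}\le\mathbb E\exp\{nq\epsilon^2(v^{\rm T}v')^2\}. \tag{S.4}
$$

We use three mixtures, each with a small constant $c$.

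1. Let $v$ have independent uniform entries $\pm k^{-1/2}$ in its first $k$ coordinates and zeros elsewhere. Take $\epsilon^2=c^2k/(nq)$. Since $k^{2\alpha+1}\le nq$, we have $\epsilon\le ck^{-\alpha}$, so all alternatives lie in $\mathcal M(\varepsilon_0,\alpha)$. The variable $\sqrt k\,v^{\rm T}v'$ is a normalized Rademacher sum, so (S.4) is at most $(1-2c^2)^{-1/2}$.

2. Let $v$ be a uniformly chosen coordinate vector, and take $\epsilon^2=c^2\min\{1,\log(2p)/(nq)\}$. The alternatives are diagonal, and (S.4) is at most $1+p^{-1}(2p)^{c^2}\le3$.

3. In the sub-Gaussian case only, let $X=\operatorname{diag}(\xi_1,\dots,\xi_p)G$, with independent $\xi_l$ as in Proposition 1. Under the null, every row has $\delta=0$. Under the alternative, one uniformly chosen row, the same for the whole sample, has $\delta=\epsilon$, where $\epsilon^2=c^2\min\{1,\log(2p)/n\}$. All these laws are uniformly sub-Gaussian. Each alternative covariance is diagonal and at spectral distance $\epsilon$ from the identity. By data processing, $\chi^2\le p^{-1}(1+4\epsilon^2)^n\le p^{-1}(2p)^{4c^2}\le2$.

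Le Cam's lemma gives risk $\succsim\epsilon^2$ for each mixture. Taking the largest of these bounds over the $d$ modes proves the theorem. ∎
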